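# Affine Group Equivariant Conditional Neural Processes with Optimal Pooling Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition theorem of Kawano et al. (2021) expresses a permutation-invariant, group-equivariant map as a decoder applied to a sum of kernel functions, one for each observation. It is stated for all groups. We show that on a connected manifold it holds exactly when the group preserves a compatible metric, which excludes the Galilean, Poincaré and special affine groups. We then prove a decomposition theorem for every group of affine transformations of $\mathbb R^d$, in which the sum runs over $d$-tuples of observations. One invariant kernel with values in $\mathbb R^{2d}$ serves all equivariant maps and all data sets, including degenerate ones. The order $d$ is optimal. In particular, pooling over pairs suffices for every affine symmetry of images, whereas pooling over single observations does not.

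## 1 Introduction

Symmetry is a useful inductive bias for models that predict from few observations. A conditional neural process (CNP) is such a model: it encodes a context set and decodes a prediction at each target point (Garnelo et al., 2018). When the distribution of tasks is invariant under a group, the prediction should be equivariant.

Gordon et al. (2020) characterized continuous translation-equivariant maps on data sets by a functional encoder. Kawano et al. (2021) stated the corresponding characterization for an arbitrary group $G$. For a closed invariant collection of data sets of bounded size and multiplicity $K$, it reads

$$
\Phi(Z)=\rho\Big(\sum_{i=1}^m\phi_{K+1}(y_i)\,\psi(\cdot,x_i)\Big),\qquad \phi_{K+1}(y)=(1,y,\dots,y^K)^\top, \tag{1}
$$

where $\psi$ is a continuous $G$-invariant interpolating kernel. Their proof takes the existence of $\psi$ for granted. However, for the area-preserving affine group of the plane, every continuous invariant function of two points is constant. The encoder in (1) then ignores the inputs, although the area of a triangle is a continuous invariant.

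This raises two questions. (1) For which groups is the decomposition valid? (2) What must be pooled for the other groups?

We answer the first question on all connected manifolds (Theorem 2). Our main result answers the second for all affine groups (Theorem 1): it is enough to pool over $d$-tuples. The group need not be closed, connected, algebraic or reductive, and the data need not be in general position. Finally, we show that the order $d$ cannot be lowered, and that several other features of the theorem are forced (Theorem 3).

## 2 Related Work

### 2.1 Group equivariance and invariants of tuples

Group convolutions (Cohen and Welling, 2016) and their Lie group versions (Finzi et al., 2020) provide equivariant decoders. Our concern is the information that reaches the decoder. Summation over tuples is known as Janossy pooling (Murphy et al., 2019), and Syed et al. (2026) bound its latent dimension when permutations are the only symmetry.

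The closest mathematical precedents come from invariant theory. Domokos (2007) proved that *ordered* tuples in a $G$-module $V$ that are separated by polynomial invariants are separated by invariants of at most $2\dim V$ entries. For reductive groups, $\dim V+1$ entries suffice. We borrow his use of linear substitutions. Pooling, however, does not record which observations belong to which tuple. For that unordered problem, Boutin and Kemper (2004, 2005) reconstruct *generic* configurations from distributions of invariants, and they give counterexamples for special configurations. Our theorem has no exceptional data sets, because it exploits the freedom to move the target point.

### 2.2 Decompositions of neural processes

Decompositions of the form (1) descend from DeepSets (Zaheer et al., 2017). The translation case is developed further by Bruinsma (2024) and used by Mohseni et al. (2026). Holderrieth et al. (2021) treat vector-valued fields for groups of Euclidean isometries, and Ashman et al. (2024) build on the general statement of Kawano et al. Relational CNPs (Huang et al., 2023) use pairs of observations to encode translations and rigid motions. Young (2026) compares the capacities of several neural process architectures. We know of no earlier decomposition that is valid for all affine groups.

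## 3 Decomposition Theorem

Let $G$ act on $\mathcal X$ by homeomorphisms, and let $\mathcal Y\subset\mathbb R^{d_y}$. Put $\mathcal Z_m=(\mathcal X\times\mathcal Y)^m$. For $M\in\mathbb N\cup\{\infty\}$, let $\mathcal Z_{\le M}$ be the topological disjoint union of the $\mathcal Z_m$ over finite $m$ with $1\le m\le M$.

We write a data set as $Z=(x,y)$. Its multiplicity is the largest number of equal inputs. For $I\in[m]^k$ we put $x_I=(x_{i_1},\dots,x_{i_k})$, and likewise $y_I$.

The group acts by $g\cdot(x,y)=(gx,y)$ and $(g\cdot f)(t)=f(g^{-1}t)$. As in Gordon et al. (2020), the space $C_b=C_b(\mathcal X,\mathbb R^{d_o})$ of predictions carries the supremum norm.

**Definition 1 (Pooling of order $k$).** A pooling of order $k$ with $L\le\infty$ channels is a map

$$
E(Z)(t)=\sum_{I\in[m]^k}\Psi(t,x_I,y_I),\qquad t\in\mathcal X,
$$

where $\Psi:\mathcal X^{k+1}\times\mathcal Y^k\to\mathbb R^L$ is continuous and $\Psi(gt,gu,y)=\Psi(t,u,y)$ for all $g\in G$. It is *complete* if every continuous, permutation-invariant, $G$-equivariant map $\Phi:\mathcal Z_{\le M}\to C_b$ is constant on the fibres of $E$.

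Here $\mathbb R^\infty$ has the product topology. The encoder in (1) has order one.

We give the function space $\mathcal H=E(\mathcal Z_{\le M})$ the inductive limit topology of the sets $E(\mathcal C)$, with $\mathcal C$ compact. Thus a map on $\mathcal H$ is continuous when it is continuous on each $E(\mathcal C)$ for locally uniform convergence. Theorem 3(d) explains this choice.

Let $\phi_{M,d}$ be the vector of all monomials of degree at most $M^d$, including the constant one. For $M=\infty$ we take all monomials.

**Theorem 1 (Decomposition Theorem for Affine Groups).** *Let $G$ be any group of affine transformations of $\mathcal X=\mathbb R^d$. There is a continuous $G$-invariant kernel $\psi:\mathcal X^{d+1}\to\mathbb R^{2d}$, depending only on $G$, with the following property. For every $M\le\infty$ and every $\Phi:\mathcal Z_{\le M}\to C_b$, these conditions are equivalent:*

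* *(I) $\Phi$ is continuous, permutation-invariant and $G$-equivariant.*
* *(II) There is a continuous $G$-equivariant map $\rho:\mathcal H\to C_b$ such that*

$$
\Phi(Z)=\rho(E(Z)),\qquad E(Z)=\sum_{I\in[m]^d}\phi_{M,d}\big(\psi(\cdot,x_I),\,y_I\big). \tag{2}
$$

The next theorem identifies the range of the original form (1). A kernel is *interpolating* if it is strictly positive definite. Constant maps satisfy (I), so the theorem of Kawano et al. can hold only if an invariant kernel of this kind exists.

**Theorem 2 (Range of the First-Order Decomposition).** *Let $\mathcal X$ be a connected manifold. A continuous $G$-invariant interpolating kernel exists if and only if $G$ preserves a metric that induces the topology of $\mathcal X$.*

*In that case there is one such kernel with the following property. Let $\mathcal Y\subset\mathbb R$ be compact, and let $\mathcal Z'\subset\mathcal Z_{\le\infty}$ be permutation-invariant and $G$-invariant, with multiplicity at most $K<\infty$. Then $\Phi:\mathcal Z'\to C_b$ satisfies (I) if and only if it has the form (1), with $\rho$ equivariant and continuous for the reproducing kernel Hilbert space (RKHS) norm on the image of the encoder.*

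Thus, whenever the original theorem holds on a connected manifold, it holds without closedness of $\mathcal Z'$ and without a bound on the size of data sets. The rotation-scale group $\mathbb R_{>0}\times SO(2)$ qualifies on $\mathbb R^2\setminus\{0\}$, where it preserves the log-polar metric. It does not qualify on $\mathbb R^2$, since there $\psi(x,x')=\lim_{\varepsilon\to0}\psi(\varepsilon x,\varepsilon x')=\psi(0,0)$.

## 4 Affine Group Equivariant Conditional Neural Processes

Theorem 1 specifies a CNP in three steps. The kernel $\psi$ is evaluated on the target together with each $d$-tuple of context inputs. The resulting features are summed. An equivariant decoder then returns the parameters of the predictive distribution.

### 4.1 Form of the encoder

The proof uses only one property of $\phi_{M,d}$: its sums determine multisets of at most $M^d$ vectors. For finite $M$, it can therefore be replaced by the maps of Amir et al. (2023), which need $2M^d\,d(d_y+2)+1$ channels.

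The encoder (2) is generally not injective, and for some groups no pooling is. The point of Theorem 1 is that whatever (2) loses is invisible to every map satisfying (I).

Such maps can still depend richly on the inputs. For example, let $G$ preserve volume and let $\Sigma$ be the empirical covariance of the inputs. Then

$$
\Phi(Z)(t)=\det\Sigma\,\sum_i y_i\exp\big(-(t-x_i)^\top\Sigma^{-1}(t-x_i)\big),
$$

extended by zero when $\Sigma$ is singular, satisfies (I).

### 4.2 Steerable outputs

The theorem also covers fields that transform under orthogonal representations, as in Holderrieth et al. (2021). Let $\chi:G\to\Gamma$ be a homomorphism into a compact subgroup $\Gamma\subset O(d_y)\times O(d_o)$ that preserves $\mathcal Y$. Let $G$ act by

$$
g\cdot(x,y)=(gx,\chi(g)y),\qquad (g\cdot f)(t)=\chi(g)f(g^{-1}t).
$$

**Corollary 1.** *Theorem 1 holds for these actions with a continuous invariant kernel $\psi:\mathcal X^{d+1}\times\Gamma\to\mathbb R^{2d}$ and the encoder*

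$$
E(Z)(t,\eta)=\sum_{I\in[m]^d}\phi_{M,d}\big(\psi(t,x_I,\eta),\,\eta^{-1}y_I\big).
$$

*Here $G$ acts on $\Gamma$ by $\eta\mapsto\chi(g)\eta$, and on $\mathcal H$ through its action on $\mathcal X\times\Gamma$.*

## 5 Optimality

We now test the conclusions and hypotheses of Theorem 1. Take $\mathcal Y=[0,1]$ and $d_o=1$, and write points of $\mathbb R^d$ as $(s,w)\in\mathbb R\times\mathbb R^{d-1}$.

**Theorem 3.**

* *(a) Order. Let $d\ge2$ and $M\ge d+1$. Let $G$ be a volume-preserving affine group that contains all maps $(s,w)\mapsto(s+a+b\cdot w,w)$. Then no pooling of order less than $d$ is complete, even with infinitely many channels.*
* *(b) Affine actions. For every $k$, there is a Lie group of polynomial diffeomorphisms of $\mathbb R^2$ for which no pooling of order $k$ is complete on $\mathcal Z_{\le k+2}$.*
* *(c) Channels. For the full affine group, a complete pooling of any order has at least $M$ channels.*
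* *(d) Topology. Let $d=3$, $M\ge3$ and $G=\{(s,w)\mapsto(s+b\cdot w,w)\}$, and let $E$ be any complete pooling. No metric on $\mathcal H$ makes $E$ and the decoders of all maps satisfying (I) continuous.*
* *(e) Domain. There are a linear group on $\mathbb R^2$, a closed invariant collection $\mathcal Z'\subset\mathcal Z_1$, and a map on $\mathcal Z'$ satisfying (I) that factors through no pooling of any order.*

Part (a) applies to the special affine group in every dimension $d\ge2$, and to the Galilean group of one space and one time dimension. With Theorem 1, it shows that the optimal order for these groups is exactly $d$.

## 6 Discussion

Order one with an interpolating kernel corresponds to isometric actions. Order $d$ handles every affine group in dimension $d$, and no smaller order does.

These are representation results, and they have limitations. The kernel in Theorem 1 is obtained nonconstructively, and the decoder is defined on the image of the encoder. The optimal number of channels lies between $M$ and $O(M^d)$, and we have not determined it. Finally, if $G$ contains a dilation, continuity on all of $\mathcal Z_{\le M}$ forces $\Phi$ to ignore the inputs. For such groups one must remove points or data sets to obtain useful models, as in the example after Theorem 2.

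# Supplementary Material

## A. Proof of Theorem 1

We begin with the implication from (II) to (I). The encoder is permutation-invariant and equivariant, and it is continuous for locally uniform convergence. Hence $\rho\circ E$ is permutation-invariant, equivariant, and continuous on compact sets. Since $\mathcal Z_{\le M}$ is metrizable, $\rho\circ E$ is continuous.

The converse occupies the rest of this section. Fix $\Phi$ satisfying (I). We first show that $\Phi(Z)$ is determined by the totality of invariants of a target and $d$ inputs (A.1–A.3). We then compress these invariants into $2d$ functions (A.4).

We use two published results.

**Fact 1** (Murai et al., 2021, Theorem 1.1(i)). For a simple matroid of rank at least $2$, the polynomial $f(\nu)=\sum_{B\text{ basis}}\prod_{p\in B}\nu_p$ has a strictly concave logarithm on the open positive orthant.

**Fact 2** (Bebutov; Kakutani, 1968; see Gutman et al., 2018, Theorem 1.1). Consider a continuous flow on a compact metric space whose fixed-point set embeds in $[0,1]$. Then the flow embeds equivariantly in the shift flow on $C(\mathbb R,[0,1])$.

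We also use an elementary fact: if finitely many closed sets cover $\mathcal X$, then the union of their interiors is dense.

### A.1 Indistinguishable tuples

An *invariant* is a continuous $G$-invariant function $\mathcal X^k\to\mathbb R$. For $u,v\in\mathcal X^k$, write $u\equiv v$ if all invariants agree at $u$ and $v$. This is a closed equivalence relation, and $[u]$ denotes the class of $u$.

A *substitution* is a map $S:\mathcal X^k\to\mathcal X^l$ whose output entries are fixed affine combinations of the input entries. Examples are deleting and repeating entries. Substitutions commute with $G$, so

$$
u\equiv v\ \Longrightarrow\ Su\equiv Sv .
$$

For fixed $y$, the coordinates of $(t,u)\mapsto\Phi(u,y)(t)$ are invariants. So is $(u,v)\mapsto\|\Phi(u,y)-\Phi(v,y)\|_\infty$. Therefore

$$
(t,u)\equiv(t,v)\ \Longrightarrow\ \Phi(u,y)(t)=\Phi(v,y)(t), \tag{P1}
$$

$$
(u,u)\equiv(u,v)\ \Longrightarrow\ \Phi(u,y)=\Phi(v,y). \tag{P2}
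$$

Let $U\subset\mathcal X$ be an affine subspace. Define $N(U)$ as the set of vectors $e$ parallel to $U$ such that

$$
(w_1,\dots,w_k)\equiv(w_1+c_1e,\dots,w_k+c_ke)\qquad\text{for all }k,\ w_i\in U,\ c_i\in\mathbb R .
$$

This is a linear subspace. Changing one entry at a time shows that tuples in $U$ that are entrywise congruent modulo $N(U)$ are equivalent. With (P2), this gives

$$
u_i,v_i\in U\text{ and }u_i-v_i\in N(U)\text{ for all }i\ \Longrightarrow\ \Phi(u,y)=\Phi(v,y). \tag{3}
$$

**Lemma 1.** *Let $\bar U=U/N(U)$ and $r=\dim\bar U$.*

*(a) Let $b$ be a tuple in $U$ whose image affinely spans $\bar U$. If $p,q\in U$ and $(b,p)\equiv(b,q)$, then $q-p\in N(U)$.*

*(b) Let $u,v\in U^{r+1}$ with $u\equiv v$. If the image of $u$ is an affine basis of $\bar U$, then so is the image of $v$.*

*Proof.* (a) Take $w_1,\dots,w_k\in U$ and real numbers $c_i$. Choose affine combinations $A_0(b),A_1(b),\dots,A_k(b)$ congruent modulo $N(U)$ to $p,w_1,\dots,w_k$. Consider the substitution

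$$
(b,z)\mapsto\big(A_i(b)+c_i(z-A_0(b))\big)_{i=1}^k .
$$

It sends $(b,p)$ and $(b,q)$ to tuples in $U$ congruent to $(w_i)_i$ and $(w_i+c_i(q-p))_i$, respectively. These two tuples are therefore equivalent.

(b) Otherwise there is $a\ne0$ with $\sum a_i=0$ and $\sum a_iv_i\in N(U)$. Then

$$
\Big(u,\,u_1+\sum a_iu_i\Big)\equiv\Big(v,\,v_1+\sum a_iv_i\Big)\equiv(v,v_1)\equiv(u,u_1).
$$

By (a), $\sum a_iu_i\in N(U)$. This contradicts the independence of the image of $u$. ∎

### A.2 Two reconstruction lemmas

We say that $Z=(x,y)$ and $Z'=(x',y')$ in $\mathcal Z_m$ *match at $t$* if some permutation $\sigma$ of $[m]^d$ satisfies

$$
y_I=y'_{\sigma I}\quad\text{and}\quad(t,x_I)\equiv(t,x'_{\sigma I})\qquad\text{for all }I\in[m]^d .
$$

For fixed $\sigma$, the set $T_\sigma$ of such $t$ is closed.

If the data sets match at $t$, then for each $k\le d$ the multiset $\{([t,x_I],y_I):I\in[m]^k\}$ is the same for $Z$ and $Z'$. To see this, delete the last $d-k$ entries; every $k$-tuple then occurs $m^{d-k}$ times.

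**Lemma 2.** *Suppose that $Z$ and $Z'$ match at every $t$ and that their inputs have the same affine span $U$. Then $\Phi(Z)=\Phi(Z')$.*

*Proof.* Let $r=\dim\bar U$. If $r=0$, the assertion follows from (3), since the multisets of outputs agree. Assume $r\ge1$.

Let $S\subset\bar U$ be the set of images $\bar x_i,\bar x'_i$ of all inputs. Affine independence makes $S$ a simple matroid of rank $r+1$. Let $f$ be its polynomial from Fact 1. For a positive function $w$ on $\mathcal Y$, define

$$
\nu_p=\sum_{i:\bar x_i=p}w(y_i),\qquad \nu'_p=\sum_{i:\bar x'_i=p}w(y'_i)\qquad(p\in S).
$$

Both data sets span $U$, so $f(\nu)>0$ and $f(\nu')>0$. Moreover,

$$
r!\,\partial_pf(\nu)=\sum_{I\in[m]^r}w(y_{i_1})\cdots w(y_{i_r})\,\mathbf 1\big[(p,\bar x_I)\text{ is an affine basis of }\bar U\big].
$$

Choose a target $t\in U$ with image $p$. By Lemma 1(b) and the matching at $t$, the right side is unchanged when $Z$ is replaced by $Z'$. Hence $\nabla f(\nu)=\nabla f(\nu')$.

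Put $c=f(\nu)/f(\nu')$. Homogeneity of $f$ gives $\nabla\log f(c\nu')=\nabla\log f(\nu)$.

The polynomial $f$ is positive on the closed segment from $\nu$ to $c\nu'$. The interior of this segment lies in the open positive orthant, because each $p\in S$ comes from $Z$ or $Z'$. If the endpoints were distinct, Fact 1 would make the derivatives of $\log f$ along the segment differ at its two ends. So $\nu=c\nu'$.

It follows that $\nabla f(\nu)=c^r\nabla f(\nu')$. This gradient is nonzero by Euler's identity, so $c=1$.

We have shown that $\nu=\nu'$ for every positive $w$. Taking $w=1$ and $w=1+\mathbf 1_{\{z\}}$ for $z\in\mathcal Y$, we find that the multisets $\{(\bar x_i,y_i)\}$ and $\{(\bar x'_i,y'_i)\}$ agree. Permutation invariance and (3) finish the proof. ∎

**Lemma 3.** *Suppose that $Z$ and $Z'$ match at every $t$ and that the affine spans $U,U'$ of their inputs have dimension at most $d-2$. Then $\Phi(Z)=\Phi(Z')$.*

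*Proof.* The closed sets $T_\sigma$ cover $\mathcal X$. By continuity of the predictions, it suffices to prove equality on each nonempty open set $O$ contained in one $T_\sigma$.

Write $u\approx v$ if $(t,u)\equiv(t,v)$ for all $t\in O$. This equivalence relation is preserved by substitutions and implies $u\equiv v$. As above, for $k\le d$, the multiset of pairs ($\approx$-class of $x_I$, $y_I$), with $I\in[m]^k$, is the same for $Z$ and $Z'$.

*Step 1: if $b$ affinely spans $U$, $v$ is a tuple in $U$, and $b\approx v$, then $v_i-b_i\in N(U)$ for all $i$.*

Let $e=v_i-b_i$ and $t\in O$. Choose $s>0$ so small that $(1-s)t+sv_i\in O$. Put $p=(1-s)t+sb_i$, so that $p+se\in O$. A substitution in $(t,b)\equiv(t,v)$, followed by $v\approx b$, gives

$$
(p,b)\equiv(p+se,v)\equiv(p+se,b).
$$

Since $b$ spans $U$, we can write $e=\sum a_lb_l$ with $\sum a_l=0$. Adding $se$ to the first entry is thus effected by a substitution. Iterating it gives $(p,b)\equiv(p+jse,b)$ for all positive integers $j$.

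Now apply to the first entry the homothety with centre $b_1$ and ratio $1/(js)$, which is also a substitution. Letting $j\to\infty$, we obtain $(b_1,b)\equiv(b_1+e,b)$. Lemma 1(a) gives $e\in N(U)$.

*Step 2: moving $Z'$ into $U$.*

Choose an affine basis $x'_J$ of $U'$ among the inputs of $Z'$. Its length is at most $d-1$, so there is $I$ with $x_I\approx x'_J$. Let $A:U'\to U$ be the affine map that sends $x'_J$ to $x_I$. By substitution, $Av\approx v$ for every tuple $v$ in $U'$.

Put $x''=Ax'$ and $Z''=(x'',y')$. By (P1), $\Phi(Z'')=\Phi(Z')$ on $O$. Also $Z''$ has the same multisets of $\approx$-classes and outputs as $Z'$, and hence as $Z$.

*Step 3: counting.*

Choose an affine basis $b$ of $U$ among the inputs of $Z$, of length $k\le d-1$. The sets

$$
\mathcal J=\{J\in[m]^k:x_J\approx b\},\qquad \mathcal J''=\{J\in[m]^k:x''_J\approx b\}
$$

have the same cardinality $n\ge1$. Among the tuples of length $k+1\le d$, keep those whose first $k$ entries form a tuple $\approx b$. This condition depends only on the $\approx$-class, so we obtain an equality of multisets

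$$
\{([x_J,x_i],y_i):J\in\mathcal J,\ i\in[m]\}=\{([x''_J,x''_i],y'_i):J\in\mathcal J'',\ i\in[m]\}.
$$

By Step 1, each $x_J$ and $x''_J$ here is congruent to $b$ modulo $N(U)$, and may be replaced by $b$. Dividing multiplicities by $n$, we find a permutation $\pi$ with

$$
y_i=y'_{\pi(i)},\qquad(b,x_i)\equiv(b,x''_{\pi(i)}).
$$

Lemma 1(a) and (3) give $\Phi(Z)=\Phi(Z'')$. Hence $\Phi(Z)=\Phi(Z')$ on $O$. ∎

### A.3 Matching data sets have equal predictions

**Lemma 4.** *If $Z$ and $Z'$ match at every $t$, then $\Phi(Z)=\Phi(Z')$.*

*Proof.* Choose an affine subspace $\mathcal X_0$ complementary to $N(\mathcal X)$, of dimension $n\le d$. Projecting the inputs to $\mathcal X_0$ along $N(\mathcal X)$ changes neither the classes $[t,x_I]$ nor the predictions, by (3). We may therefore assume that the spans $U,U'$ lie in $\mathcal X_0$.

Let $D(Z)$ be the set of $t\in\mathcal X_0$ such that $(t,x_I)$ is an affine basis of $\mathcal X_0$ for some $I\in[m]^n$. Lemma 1(b), applied to the subspace $\mathcal X$, gives $D(Z)=D(Z')$. On the other hand,

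$$
D(Z)=\begin{cases}\mathcal X_0&\text{if }\dim U=n,\\ \mathcal X_0\setminus U&\text{if }\dim U=n-1,\\ \emptyset&\text{if }\dim U\le n-2.\end{cases}
$$

So either $U=U'$, or both dimensions are at most $d-2$. Apply Lemma 2 or Lemma 3. ∎

### A.4 Construction of the kernel

For an arbitrary group, we cannot assume that finitely many invariants determine $\equiv$. The next lemma avoids this assumption by comparing functions of the target on an open set.

**Lemma 5.** *There is a continuous $G$-invariant map $\psi:\mathcal X^{d+1}\to\mathbb R^{2d}$ with the following property. If $u,v\in\mathcal X^d$ and $\psi(\cdot,u)=\psi(\cdot,v)$ on an open set $O$, then $(t,u)\equiv(t,v)$ for every $t\in O$.*

*Proof.* Fix $k\in[d]$. On $\mathcal X^{k+1}$, consider the flow of substitutions

$$
\tau_s(t,u_1,\dots,u_k)=\big(u_k+\exp(s)(t-u_k),\,u_1,\dots,u_k\big).
$$

Call a tuple $a$ *stationary* if $\tau_sa\equiv a$ for all $s$.

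Let $\gamma$ be the standard Gaussian density. For an invariant $F$ with values in $[0,1]$, define two further invariants:

$$
\tilde F(a)=\int F(\tau_ra)\gamma(r)\,dr,\qquad \dot F(a)=\int F(\tau_ra)\,r\gamma(r)\,dr .
$$

The function $s\mapsto\tilde F(\tau_sa)$ is the Gaussian convolution of $s\mapsto F(\tau_sa)$. It is real analytic and $1$-Lipschitz, with derivative $\dot F(\tau_sa)$. It also determines $s\mapsto F(\tau_sa)$, because Gaussian convolution is injective on bounded continuous functions.

*Step 1: one invariant for each $k$.*

By the Lindelöf property of $\{(a,b):a\not\equiv b\}$, countably many invariants $F_j:\mathcal X^{k+1}\to[0,1]$ determine $\equiv$.

Let $\Lambda$ be the space of $1$-Lipschitz functions $\mathbb R\to[0,1]$, with locally uniform convergence and the shift flow. It is compact and metrizable. Define

$$
\iota:\mathcal X^{k+1}\to\Lambda^{\mathbb N},\qquad\iota(a)=\big(s\mapsto\tilde F_j(\tau_sa)\big)_j .
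$$

This map is continuous and $G$-invariant, and it intertwines the flows. If $\iota(a)=\iota(b)$, then $a\equiv b$. If $\iota(a)$ is a fixed point, then $a$ is stationary.

Collapse the closed set of fixed points of $\Lambda^{\mathbb N}$ to a single point. The result is a flow on a compact metrizable space with exactly one fixed point, so Fact 2 applies. Compose $\iota$ with the quotient map, the embedding of Fact 2, and evaluation at $0$. This yields an invariant $\beta_k:\mathcal X^{k+1}\to[0,1]$ such that

$$
\beta_k(\tau_sa)=\beta_k(\tau_sb)\text{ for all }s\ \Longrightarrow\ a\equiv b\text{, or both }a\text{ and }b\text{ are stationary}. \tag{4}
$$

Writing $u_{\le k}=(u_1,\dots,u_k)$, we set

$$
\psi(t,u)=\big(\tilde\beta_k(t,u_{\le k}),\ \dot\beta_k(t,u_{\le k})\big)_{k=1}^d .
$$

*Step 2: comparison along the flows.*

Suppose that $\psi(\cdot,u)=\psi(\cdot,v)$ on $O$. We may take $O$ to be a ball. On $O$, put

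$$
h=\tilde\beta_k(\cdot,u_{\le k})=\tilde\beta_k(\cdot,v_{\le k}).
$$

As $s\to0$, the quotients

$$
s^{-1}\big[h(u_k+\exp(s)(t-u_k))-h(t)\big]
$$

converge locally uniformly to $\dot\beta_k(t,u_{\le k})$. They also converge as distributions to $(t-u_k)\cdot\nabla h$. The same holds with $v$ in place of $u$.

Since the $\dot\beta_k$ components agree, subtraction gives $(v_k-u_k)\cdot\nabla h=0$ as a distribution. Thus $h$ is constant along segments in $O$ parallel to $v_k-u_k$.

Fix $t\in O$, and let $a=(t,u_{\le k})$ and $b=(t,v_{\le k})$. For small $s$, the first entries of $\tau_sa$ and $\tau_sb$ lie in $O$ and differ by a multiple of $v_k-u_k$. Hence

$$
\tilde\beta_k(\tau_sa)=\tilde\beta_k(\tau_sb)
$$

for small $s$, and by analyticity for all $s$. By injectivity of the Gaussian convolution, the hypothesis of (4) holds.

*Step 3: induction on $k$.*

We prove that $(t,u_{\le k})\equiv(t,v_{\le k})$, the case $k=0$ being trivial. By (4), only the case in which both tuples are stationary remains. Letting $s\to-\infty$ gives

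$$
(t,u_{<k},u_k)\equiv(u_k,u_{<k},u_k).
$$

Overwriting the last entry by the first on both sides gives

$$
(t,u_{<k},t)\equiv(u_k,u_{<k},u_k).
$$

Hence $(t,u_{\le k})\equiv(t,u_{<k},t)$, and likewise for $v$. By the induction hypothesis and a substitution, $(t,u_{<k},t)\equiv(t,v_{<k},t)$. This completes the induction. ∎

### A.5 Construction of the decoder

Define $E$ by (2) with the kernel of Lemma 5, and suppose that $E(Z)=E(Z')$. The constant monomial shows that the two data sets have the same size $m$.

Moments of degree at most $n$ determine a multiset of $n$ vectors. Indeed, given two such multisets, choose a linear functional that is injective on the union of their supports, and apply Newton's identities. Therefore, for each $t$,

$$
\{(\psi(t,x_I),y_I):I\in[m]^d\}=\{(\psi(t,x'_I),y'_I):I\in[m]^d\}.
$$

For a permutation $\sigma$ of $[m]^d$, let $T'_\sigma$ be the closed set of $t$ at which $\sigma$ realizes this equality. These sets cover $\mathcal X$. By Lemma 5, the interior of $T'_\sigma$ lies in $T_\sigma$. The closed set $\bigcup_\sigma T_\sigma$ is therefore dense, and so equals $\mathcal X$. Lemma 4 gives $\Phi(Z)=\Phi(Z')$.

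Consequently $\rho(E(Z)):=\Phi(Z)$ is well defined. It is equivariant, since

$$
\rho(g\cdot E(Z))=\rho(E(g\cdot Z))=\Phi(g\cdot Z)=g\cdot\rho(E(Z)).
$$

For compact $\mathcal C$, the map $E:\mathcal C\to E(\mathcal C)$ is a continuous surjection from a compact space onto a Hausdorff space. It is thus a quotient map, and $\rho$ is continuous on $E(\mathcal C)$. This proves Theorem 1. ∎

### A.6 Proof of Corollary 1

The displayed encoder is equivariant by direct substitution, so (II) implies (I) as before.

For the converse, let "invariant" now mean a continuous function on $\mathcal X^k\times\Gamma$ with $F(gu,\chi(g)\eta)=F(u,\eta)$. Write $u\equiv v$ if $F(u,1)=F(v,1)$ for all such $F$. This relation is closed and is preserved by substitutions.

Properties (P1) and (P2) follow from the invariants

$$
\eta^{-1}\Phi(u,\eta y)(t)\qquad\text{and}\qquad\|\Phi(u,\eta y)-\Phi(v,\eta y)\|_\infty .
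$$

Lemmas 1–4 use nothing else about $G$. In Lemma 5, every invariant carries the additional argument $\eta$, which the flow leaves fixed, and all comparisons are made at $\eta=1$. The argument of A.5 then applies to $E(Z)(\cdot,1)$. ∎

## B. Proof of Theorem 2

**Necessity.** Let $\psi$ be a continuous invariant interpolating kernel, and write $\psi_x=\psi(\cdot,x)$. The RKHS distance $D(x,x')=\|\psi_x-\psi_{x'}\|$ is a continuous invariant metric.

Following Mazurkiewicz's classical construction, let $\delta(x,x')$ be the infimum of the $D$-diameters of paths from $x$ to $x'$. This is again an invariant metric.

Small coordinate balls have small $D$-diameter, so $x_l\to x$ implies $\delta(x_l,x)\to0$. Conversely, let $B$ be a compact coordinate ball centred at $x$. Every path from $x$ to a point $x'\notin B$ meets $\partial B$. Hence $\delta(x,x')\ge\min_{\partial B}D(x,\cdot)>0$. So $\delta$ induces the topology of $\mathcal X$.

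**Sufficiency.** Let $H$ be the isometry group of a compatible $G$-invariant metric. The isometry group of a connected locally compact metric space is locally compact and acts properly (van Dantzig and van der Waerden, 1928).

Take a countable base of relatively compact open sets $B_j$. Choose continuous $f_j\ge0$ that are positive exactly on $B_j$. Using left Haar measure, form the usual averages

$$
\psi_j(x,x')=\int_Hf_j(h^{-1}x)f_j(h^{-1}x')\,dh .
$$

These kernels are invariant, nonnegative and positive semidefinite. By properness they are continuous, and $\psi_j(x,\cdot)$ has compact support. The diagonal of $\psi_j$ is invariant and vanishes outside $H\overline{B_j}$, so it is bounded. By Cauchy–Schwarz, $\psi_j$ is bounded.

Choose $c_j>0$ so that $\psi_0=\sum_jc_j\psi_j$ converges uniformly. For distinct points $x_i$,

$$
\sum_{i,l}a_ia_l\psi_0(x_i,x_l)=\sum_jc_j\int_H\Big(\sum_ia_if_j(h^{-1}x_i)\Big)^2dh .
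$$

If some $a_i\ne0$, choose $B_j$ containing $x_i$ and none of the other points. The corresponding integrand is positive near $h=1$. So $\psi_0$ is strictly positive definite.

Put $\theta(x)=\psi_0(x,x)^{-1/2}$ and

$$
\psi(x,x')=\theta(x)\theta(x')\exp\big(-(\theta(x)-\theta(x'))^2\big)\,\psi_0(x,x').
$$

This kernel is strictly positive definite by Schur's product theorem. It is continuous, invariant and nonnegative, and $\psi(x,x)=1$. For fixed $x$, the factor in front of $\psi_0$ is bounded in $x'$. Hence $\psi(x,\cdot)$ vanishes at infinity.

**The decomposition.** The encoder $E$ in (1) is permutation-invariant, equivariant and norm-continuous, so (1) implies (I). For the converse we adapt the argument of Gordon et al. (2020).

Suppose that $E(Z_l)\to E(Z)$ in norm, with $Z_l,Z\in\mathcal Z'$. The squared norm of the first channel of $E(Z_l)$ is at least the size of $Z_l$, so the sizes are bounded. Every subsequence therefore has a further subsequence on which the size is constant, all outputs converge, and each input either converges or leaves every compact set.

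The contribution of the escaping inputs to the first channel converges in norm, and it converges pointwise to zero. Its norm therefore tends to zero. Its squared norm is at least the number of escaping inputs, so there are none.

Thus the subsequence converges to a data set $Z^*$ with $E(Z^*)=E(Z)$. The functions $\psi_x$ are linearly independent. So at each input location, the outputs of $Z^*$ and $Z$ have the same power sums of degrees $0,\dots,K$. Degree zero shows that their numbers agree and are at most $K$. By Newton's identities, $Z^*$ is a permutation of $Z$.

It follows that $\Phi(Z_l)\to\Phi(Z)$ whenever $\Phi$ satisfies (I). Hence $\rho(E(Z)):=\Phi(Z)$ is well defined and continuous. It is equivariant as in A.5. ∎

## C. Proof of Theorem 3

Each counterexample $\Phi$ below has constant functions as its values. It is set to zero on data sets of the sizes not mentioned.

**(a) and (b).** Let $P$ be a space of polynomials on $\mathbb R^{d-1}$ with basis $p_1,\dots,p_n$, and let

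$$
G_P=\{(s,w)\mapsto(s+p(w),w):p\in P\}.
$$

Suppose $k<n$. For a dense set of $(w_0,\dots,w_k)$, the evaluation map $P\to\mathbb R^{k+1}$ is onto. For such $w_i$, an element of $G_P$ sends the $s$-coordinates of all $k+1$ points to zero. By continuity, every invariant of $k+1$ points is independent of their $s$-coordinates. So is every pooling of order $k$.

On $\mathcal Z_{n+1}$, however, the map

$$
\Phi(Z)=\Big|\det\big(p_1(w_i),\dots,p_n(w_i),s_i\big)_{i=1}^{n+1}\Big|
$$

satisfies (I) for $G_P$ and depends on the $s$-coordinates.

For (a), let $P$ be the affine functions, so that $n=d$. Then $\Phi$ is a multiple of the volume of the simplex spanned by the inputs. It therefore satisfies (I) for all of $G\supset G_P$.

For (b), take $d=2$ and let $P$ be the polynomials of degree at most $k$.

**(c).** All invariants of the full affine group are constant. For each finite $m\le M$, a pooling thus reduces on $\mathcal Z_m$ to a continuous map $[0,1]^m\to\mathbb R^L$.

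The power sums of the outputs satisfy (I). So a complete pooling is injective on the open set $\{0<y_1<\dots<y_m<1\}$. Invariance of domain gives $L\ge m$. This is the argument of Wagstaff et al. (2019).

**(d).** Let $Z(l,\varepsilon)$ have inputs $le_1,\varepsilon e_2,\varepsilon e_3$ and zero outputs. We first show that

$$
E(Z(l,0))=E(Z(0,0)).
$$

Let $t=(s,w)$ with $w\ne0$, and choose $w'$ linearly independent of $w$. For $\varepsilon>0$, some element of $G$ fixes $t$ and $0$ and sends $(0,\varepsilon w')$ to $(l,\varepsilon w')$. Letting $\varepsilon\to0$ gives $(t,0,0)\equiv(t,0,le_1)$. By closedness this holds for every $t$. By substitution, corresponding terms of the two poolings agree.

Now suppose that a metric on $\mathcal H$ makes $E$ continuous. Choose $\varepsilon_l>0$, for $l\in\mathbb N$, so small that

$$
E(Z(l,\varepsilon_l))\to E(Z(0,0)).
$$

Choose a continuous function $h$ on $[0,\infty)$ with $h(l)=1/(l\varepsilon_l^2)$ for all $l\in\mathbb N$.

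For $Z\in\mathcal Z_3$, let $X$ be the matrix whose columns are the inputs, and let $r_1,r_2,r_3$ be its rows. Put

$$
\Phi(Z)=|\det X|\ h\!\left(\frac{|\det X|}{|r_2\times r_3|}\right)
$$

if $\det X\ne0$, and $\Phi(Z)=0$ otherwise.

The argument of $h$ is at most $|r_1|$, so $\Phi$ is continuous at singular matrices as well. It is unchanged by permutations of the columns. It is also unchanged by $G$, which adds a combination of $r_2$ and $r_3$ to $r_1$. Thus $\Phi$ satisfies (I).

Yet $\Phi(Z(l,\varepsilon_l))=1$ and $\Phi(Z(0,0))=0$. Its decoder is therefore discontinuous for the given metric.

**(e).** Let

$$
G=\{(s,w)\mapsto(s+aw,bw):a\in\mathbb R,\ b>0\}.
$$

Letting $b\to0$ shows that every invariant is unchanged when $P_a(s,w)=(s+aw,0)$ is applied to all entries. Applying $P_0$, and then using $P_1(0,s)=(s,0)$ and $P_0(0,s)=(0,0)$, we obtain

$$
((s_i,w_i))_i\equiv((s_i,0))_i\equiv((0,s_i))_i\equiv((0,0))_i .
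$$

So all invariants are constant, and every pooling ignores the inputs.

Let $\mathcal Z'$ consist of the single observations $((s,0),y)$. This collection is closed, and $G$ fixes each of its elements. The map $\Phi((s,0),y)=s$ satisfies (I) on $\mathcal Z'$ and depends on the input. ∎
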